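# THE ENTROPY OF GOOD LINEAR CODES AND A FIRST-ORDER PHASE TRANSITION OVER LARGE SQUARE FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of linear codes beyond the Gilbert–Varshamov curve. For fixed $q$, fixed $0<\varepsilon\le q^{-1/4}$ and large $n$, there are at most $q^{O(\varepsilon n^2)}$ linear codes of length $n$ with Singleton defect at most $\varepsilon n$, with an absolute implied constant. Thus, for large $q$, every long linear code reaching the Tsfasman–Vlăduţ–Zink line is compressible by a factor of order $\sqrt q$. A second estimate, based on the polynomial Freiman–Ruzsa theorem, covers the rest of the range as $q\to\infty$. We deduce that, for each relative distance and all sufficiently large square $q$, the Gibbs ensemble of linear codes has a first-order phase transition. The rate jumps from the Gilbert–Varshamov curve to the asymptotic bound for linear codes, up to relative errors in the Singleton defect that vanish as $q\to\infty$. We find the critical point to leading order.

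**Contents.**

0. Introduction: counting good codes
1. Covering Lemma
2. Lengthening a code of small genus
3. Entropy and subspaces
4. Codes just beyond the Gilbert–Varshamov curve
5. The asymptotic bound as a frozen phase

## 0. Introduction: counting good codes

**0.1. Notation.** All codes in this paper are nonzero linear subspaces $C\subset\mathbf F_q^n$. An $[n,k,d]_q$-code has *rate* $R=k/n$, *redundancy* $r=n-k$, and *genus*, or Singleton defect, $n-k+1-d$. We write $M_q(n,k,g)$ for the number of codes of length $n$, dimension $k$ and genus at most $g$.

A *$g$-system* in an $r$-dimensional space is an indexed spanning family of vectors, any $r-g$ of which are independent. A code has genus at most $g$ exactly when the columns of its parity-check matrix form a $g$-system. We put
$$\mathsf h(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta),\qquad E(a,h)=a\ln\Big(1+\frac ha\Big)+h\ln\Big(1+\frac ah\Big).$$
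The function $E$ vanishes on the axes and increases in each variable.

**0.2. Two curves.** Fix $0<\delta<1-1/q$. Let $\mathcal L_n$ be the set of codes of length $n$ with $d\ge\delta n$, and let $R_n^*$ be their largest rate. The *asymptotic bound* of [Man] is $\alpha_q^{lin}(\delta)=\limsup R_n^*$. Random codes reach the *Gilbert–Varshamov curve*
$$R_{GV}=1-\delta\log_q(q-1)-\mathsf h(\delta)/\ln q .$$
For large square $q$, algebraic curves do much better: $\alpha_q^{lin}(\delta)\ge1-\delta-1/(\sqrt q-1)$, by [TsfaVlaZi].

Manin and Marcolli proposed in [ManMar1] to regard the asymptotic bound as a phase boundary. In [ManMar2] they realized this with a partition function built from Kolmogorov complexity, and argued that good codes are to be found among codes of low complexity. Both ideas lead to one question: how many codes lie between the two curves? Below $R_{GV}$ there are $q^{R(1-R)n^2+o(n^2)}$ codes of rate $R$. We show that beyond it their number collapses.

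**0.3. The number of codes.** Put
$$\Lambda_q(\varepsilon)=1+\frac{\ln q}{\ln\big(2+1/(\varepsilon\ln q)\big)} .$$
For $\varepsilon\le2q^{-1/4}$ this is bounded by an absolute constant.

**0.3.1. Theorem.** *There is an absolute constant $c_0$ such that, for all prime powers $q$ and all $n,k,g$ with $g\ge\sqrt{n\log_q(qn)}$,*
$$\log_qM_q(n,k,g)\le c_0\,ng\,\Lambda_q(g/n).$$

A code is specified by its parameters and its place in the list of codes with those parameters. So every long code on or above the Tsfasman–Vlăduţ–Zink line has Kolmogorov complexity $O(n^2q^{-1/2}\log q)$, however it was constructed. A random code needs about $R(1-R)n^2\log_2q$ bits. In 2.4 we give a range in which the theorem is sharp up to a constant factor.

Theorem 0.3.1 says nothing when $g/n$ is comparable to $1/\ln q$. The next result covers that range. It says that, for large $q$, a code carries little more information than a shortening of it that lies on the Gilbert–Varshamov curve.

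**0.3.2. Theorem.** *Let $0<\theta<1$, $q\ge q_0(\theta)$ and $n\ge n_0(\theta,q)$. If $r=n-k$, and an integer $0\le a\le k$ satisfies $\binom{r+a}{r}\ge q^ge^{\theta n}$, then*
$$\log_qM_q(n,k,g)\le ra+3\theta n^2 .$$

**0.4. The phase transition.** Consider the Gibbs measure on $\mathcal L_n$ with chemical potential $\mu$:
$$\mathbf P_\mu(C)=\frac{q^{\mu n\dim C}}{Z_n(\mu)},\qquad Z_n(\mu)=\sum_{C\in\mathcal L_n}q^{\mu n\dim C}.$$
Put $\varepsilon_n^*=1-\delta-R_n^*$ and
$$\mu_c=\frac{\delta(1-\delta)}{\mathsf h(\delta)}\,\ln q .$$

**0.4.1. Theorem.** *Let $\delta,\eta\in(0,1)$ and $q\ge q_0(\delta,\eta)$. For every sufficiently large $n$ with $\varepsilon_n^*\le q^{-1/4}$ there is a number $\mu_n$ with $|\mu_n/\mu_c-1|\le\eta$, such that the following hold with $\mathbf P_\mu$-probability $1-e^{-\Omega(n)}$.*

*(i) If $2\le\mu\le\mu_n-1/n$, then $|R(C)-R_{GV}|\le\eta/\ln q$.*

*(ii) If $\mu\ge\mu_n+1/n$, then $R_n^*-R(C)\le c_\delta\,\varepsilon_n^*/\ln q$, where $c_\delta$ depends only on $\delta$.*

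For large square $q$ the hypothesis on $\varepsilon_n^*$ holds for all large $n$ (see 2.4). For large non-prime $q$ it holds along any sequence with $R_n^*\to\alpha_q^{lin}(\delta)$, because $\alpha_q^{lin}(\delta)\ge1-\delta-1/(q^{1/3}-1)$ by [TsfaVlaZi] and [BaBeGaSt].

The derivative of the free energy $n^{-2}\log_qZ_n(\mu)$ is the mean rate. Hence every limit of the free energy along such lengths has a corner, and the transition is of first order.

**0.5. Earlier work.** Coffey and Goodman [CoGo] showed that incompressible codes meet the Gilbert–Varshamov bound. The minimum distance of random linear codes very near that bound is studied in [HaHuLiTi] and [Sa]. Codes of genus zero have been counted for fixed length and $q\to\infty$ ([GhoLa], [Kai]), and arcs in spaces of fixed dimension have been counted by the container method ([RoWa], [ChLiNiZe]). Unstructured binary codes were studied as a hard-sphere liquid, by physical methods, in [PaZa]. We know of no earlier estimate like 0.3.1 or 0.3.2 for a fixed field and growing length. Borrowed tools are credited where they are used.

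## 1. Covering Lemma

The *density* of a subset of a finite set is the fraction of points that it contains.

**1.1. Lemma.** *Let $a,h,G$ be positive integers and $Q\ge\max(2,\,1+(a+h)/G)$. Suppose that $E(a,h)\ge25\,G\ln Q$. Then, for any $G$-system of $a+h$ vectors in $\mathbf F_q^h$, the linear combinations of at most $h-G$ members form a set of density at least $\exp(-qG/Q)$.*

**Proof.** Let $y=\min(a,h)$ and $x=\max(a,h)$. Since $x\ln(1+y/x)\le y$, we have $E(a,h)\le2.5\,y\ln(1+x/y)$. The last expression increases with $y$, so the hypotheses give
$$y\ln(1+x/y)\ge10\,G\ln Q,\qquad y\ge10\,G. \tag{1.1}$$

*Choice of a subspace.* Let $N(F)$ be the number of members lying in a subspace $F$. If $\operatorname{codim}F>G$, then $N(F)<h$. Put
$$w=\frac a{2G},\qquad \lambda=\frac{\ln(1+a/h)}{2G}.$$
Among subspaces of codimension at most $2G$, choose $F$ to maximize $N(F)+w\operatorname{codim}F$ if $a\le h$, and to maximize $N(F)e^{\lambda\operatorname{codim}F}$ if $a>h$.

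Comparison with the whole space shows that $c=\operatorname{codim}F\le G$ and $L=N(F)\ge h$. For $F'\subset F$ of relative codimension $j\le G$, maximality gives
$$N(F')\le L-wj\quad(a\le h),\qquad N(F')\le Le^{-\lambda j}\quad(a>h). \tag{1.2}$$

Put $m=h-c-G$. Any set $S$ of $m$ members lying in $F$ spans a subspace $U_S$ of codimension $G$ in $F$. Some $c$ members span a complement to $F$. It therefore suffices to bound from below the density of $\bigcup U_S$ in $F$.

*Second moment.* Choose $S,S'$ independently and uniformly, and let $I$ be the codimension of $U_S+U_{S'}$ in $F$. The function $z\mapsto\mathbf P(z\in U_S)$ on $F$ has mean $q^{-G}$ and mean square $q^{-2G}\,\mathbf Eq^I$. By Cauchy–Schwarz, the density of the union is at least $1/\mathbf Eq^I$.

Fix $S$ and reveal $S'$ one member at a time. The codimension $I_u$ after $u$ steps starts at $G$, and drops by at most one per step.

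*The case $a\le h$.* By (1.2), a drop has conditional probability at least $wI_u/(L-u)$. Since $\binom ji-\binom{j-1}i=\frac ij\binom ji$, we get
$$\mathbf E\binom Ii\le\binom Gi\exp\Big(-iw\sum_{u<m}\frac1{L-u}\Big).$$
By (1.1), $m\ge0.8h$ and $L-m+1\le1.3a$. So the sum is at least $\ln(1+h/2a)\ge\frac12\ln(1+h/a)$, and $\mathbf E\binom Ii\le\binom GiQ^{-i}$. Thus
$$\mathbf Eq^I=\sum_i(q-1)^i\,\mathbf E\binom Ii\le e^{qG/Q}.$$

*The case $a>h$.* Now the codimension stays at $j$ with probability at most $e^{-\lambda j}$. The function $\psi_i(j)=\prod_{l=0}^{i-1}(e^{\lambda j}-e^{\lambda l})$ is nonnegative and nondecreasing on the integers $j\ge0$, and
$$e^{-\lambda j}\psi_i(j)+(1-e^{-\lambda j})\psi_i(j-1)=e^{-\lambda i}\psi_i(j).$$
Hence $\mathbf E\psi_i(I)\le e^{-\lambda im}\psi_i(G)\le e^{-\lambda i(m-G)}$. Also $\psi_i(i)\ge\lambda^ii!$.

By (1.1), $\lambda(m-G)\ge3.5\ln Q$, while $\lambda\ge1/(3G)$. Markov's inequality gives $\mathbf P(I\ge i)\le(G/Q)^i/i!$. Again $\mathbf Eq^I\le e^{qG/Q}$. ∎

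## 2. Lengthening a code of small genus

The next lemma combines a pruning argument with the block-source form of the leftover hash lemma ([ChoGo], [ImLeLu]).

**2.1. Lemma.** *Let $K\ge2$ and $h\ge1$ be integers, and let $\mathcal M$ be a set of more than $(2K)^rq^{th}$ matrices of size $r\times t$ over $\mathbf F_q$. Then there is a set $J$ of $h$ row indices such that every $\Gamma\subset\mathbf F_q^J$ of density greater than $h\sqrt{q/K}$ contains a vector $(Xu)_J$ with $X\in\mathcal M$ and $0\ne u\in\mathbf F_q^t$.*

**Proof.** Arrange $\mathcal M$ as the leaves of a tree that branches at level $i$ according to the $i$-th row. For $i=r,\dots,1$, divide the surviving nodes of depth $i-1$ into those with at least $K$ children and the others. Keep the class that carries at least half of the surviving leaves, and call $i$ *rich* if the first class is kept. Later steps do not change the number of children of a surviving node of this depth.

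At least $2^{-r}\#\mathcal M>K^rq^{th}$ leaves survive. So at least $h$ levels are rich, and in particular $K\le q^t$. Let $J$ consist of $h$ rich levels.

Choose $X$ by descending through uniformly chosen children, and choose $u$ uniformly and independently. Let $\sigma$ be uniform on a set of at least $K$ distinct rows. Two distinct rows agree on $u$ with probability $1/q$, so
$$\mathbf E_u\sum_{y\in\mathbf F_q}\big(\mathbf P(\sigma u=y\mid u)-1/q\big)^2\le1/K.$$
Thus the law of $\sigma u$ given $u$ is, on average, within total variation distance $\frac12\sqrt{q/K}$ of uniform.

This applies to each row in $J$ conditionally on all earlier rows, since those are independent of $u$. Replace the coordinates of $(Xu)_J$ by independent uniform ones, starting from the last. It follows that $(Xu)_J$ is within $\frac h2\sqrt{q/K}$ of uniform. So it lies in $\Gamma$ with probability greater than $\frac12\sqrt{q/K}\ge1/K\ge\mathbf P(u=0)$. ∎

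**2.2. Proposition.** *Let $t\le g\le n/2$, $g^2\ge n\log_q(qn)$ and $r+a\le n$. Let $h$ be an integer with*
$$E(a,h)\ge T:=50\,g\ln(qn/g).$$
*A $g$-system of $r+a$ vectors in $\mathbf F_q^r$ that begins with the standard basis has at most $q^{th+9g^2}$ extensions by $t$ vectors to a $g$-system.*

**Proof.** We may assume $h<r$. Put $K=\lfloor qn^2e^{4g^2/n}\rfloor+1$. Then
$$\log_q2K\le3\log_q(qn)+6g^2/n\le9g^2/n.$$
Suppose there are more extensions, and apply Lemma 2.1 to them.

Project onto $\mathbf F_q^J$. The kernel is spanned by $r-h$ basis vectors. The images of the other $a+h$ given vectors form a $g$-system, hence a $2g$-system. Apply Lemma 1.1 with $G=2g$ and $Q=qn/g$. The combinations of at most $h-2g$ images have density at least $e^{-2g^2/n}>h\sqrt{q/K}$.

So for some extension $X$ and some $u\ne0$, the vector $Xu$ is a combination of at most $(h-2g)+(r-h)$ given vectors. This is a nontrivial relation among at most $r-2g+t\le r-g$ members of a $g$-system, which is impossible. ∎

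**2.3. Proof of Theorem 0.3.1.** The case $g>n/2$ is trivial. Otherwise choose, in at most $2^n$ ways, $r$ positions on which the parity-check matrix can be made the identity. Reveal the other columns in blocks of $g$, the last block possibly shorter.

Let $h(a)$ be the least integer $h\le n$ with $E(a,h)\ge T$, or $n$ if there is none. There are at most $2n/g$ blocks, so Proposition 2.2 gives
$$\log_qM_q(n,k,g)\le n+18ng+\sum_{0\le i<k/g}g\,h(ig)\le O(ng)+\operatorname{area}\mathcal D,$$
where $\mathcal D=\{(a,h)\in[0,n]^2:E(a,h)<T\}$.

Put $\nu=n/T$, and suppose $\nu\ge2$. A point of $\mathcal D$ with coordinates $y\le x$ satisfies $y\ln(1+x/y)<T$. If $x/y\ge\nu^{1/4}$, then $y<4T/\ln\nu$. Otherwise $y<2T$ and $x<2T\nu^{1/4}$. Together with the trivial bound $n^2$ for $\nu<2$, this gives
$$\operatorname{area}\mathcal D=O\big(nT/\ln(2+n/T)\big).$$
If $n/g\ge q$, then $T\le100g\ln(n/g)$, and the area is $O(ng)$. If $n/g<q$, then $T\le100g\ln q$, and the area is $O(ng\Lambda_q(g/n))$. ∎

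**2.4. Sharpness.** Let $q$ be a square, and let $N_q(g)$ be the largest number of rational points on a curve of genus $g$. Theorem 1.2 of [El] implies $\liminf N_q(g)/g>(\sqrt q-1)/3$.

So for every large $n$, some curve of genus $g_0=\lceil3n/(\sqrt q-1)\rceil$ has at least $n$ points. It gives codes of length $n$ and genus at most $g_0$ in each dimension up to $n-g_0$. In particular $\varepsilon_n^*\le3/(\sqrt q-1)+o(1)$.

Take such a code of dimension $k+g-g_0$. It has at least $q^{k(g-g_0)}$ subcodes of dimension $k$, all of genus at most $g$. Therefore
$$\tfrac12kg\le\log_qM_q(n,k,g)\le O(ng)\qquad\text{if }\ 2g_0\le g\le nq^{-1/4},\quad k+g\le n.$$

## 3. Entropy and subspaces

**3.1. Distances.** In §§3–4, entropy $H$ and mutual information $I$ are taken to base $q$. For an additive subgroup $Y\subset\mathbf F_q^r$, put $\dim Y=\log_q\#Y$. The Ruzsa distance is $d[A;B]=H(A-B)-\frac12H(A)-\frac12H(B)$, computed with independent copies.

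Twice the distance from $A$ to the uniform distribution on $Y$ equals
$$\Delta(A;Y)=H(A\bmod Y)+\big(\dim Y-H(A\mid A\bmod Y)\big).$$
Both terms are nonnegative. Neither increases when a homomorphism is applied to $A$ and $Y$, and $|H(A)-\dim Y|\le\Delta(A;Y)$.

If $Y$ depends on a random variable $W$, we write $\Delta(A;Y\mid W)$ for the average over the conditional laws. Since $\Delta(A;Y)=2H(A\bmod Y)+\dim Y-H(A)$,
$$\Delta(A;Y\mid W,W')\le\Delta(A;Y\mid W)+I(A;W'\mid W). \tag{3.1}$$
By Ruzsa's triangle inequality, the metric $\operatorname{dist}(Y,Y')=\dim(Y+Y')-\dim(Y\cap Y')$ satisfies
$$\operatorname{dist}(Y,Y')\le\Delta(A;Y)+\Delta(A;Y'). \tag{3.2}$$

**3.2. Two known theorems.** Let $A,B$ take values in a finite vector space of characteristic $p$.

(a) *Entropic Balog–Szemerédi–Gowers lemma* ([GoGrMaTa1], Lemma A.2). The mean Ruzsa distance between the conditional laws of $A$ and $B$ given $A+B$ is at most
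$$3I(A;B)+2H(A+B)-H(A)-H(B).$$

(b) *Polynomial Freiman–Ruzsa theorem* ([GoGrMaTa2], Theorem 1.3). There is an additive subgroup $Y$ with $\Delta(A;Y)\le O_p(d[A;B])$.

We need a consequence of these for subspaces over $\mathbf F_q$.

**3.3. Lemma.** *Let $A,B,A',B'$ be random vectors in a subspace $F\subset\mathbf F_q^r$ determined by $W$. Suppose that $H(A,B,A',B'\mid W)\ge4H_0-t$, and that each of*
$$A,\quad B,\quad A',\quad B',\quad A+B,\quad A'+B',\quad A+\lambda A'\ \ (\lambda\in\mathbf F_q^*)$$
*has entropy at most $H_0+t$ given $W$. Then there is an $\mathbf F_q$-subspace $Y\subset F$, depending on $W$ and $z=A+B$, with*
$$\Delta(A;Y\mid W,z)=O_q(t),\qquad \mathbf E\dim Y\ge H_0-O_q(t).$$

**Proof.** Given $W$, each of the four vectors has entropy $H_0+O(t)$, and disjoint groups of them have mutual information $O(t)$. By 3.2 there is an additive subgroup $Y=Y(W,z)\subset F$ with $\Delta(A;Y\mid W,z)=O_q(t)$. Since $H(A\mid W,z)=H(A,B\mid W)-H(z\mid W)$, also $\mathbf E\dim Y\ge H_0-O_q(t)$. Define $Y'$ in the same way from $A'$ and $z'=A'+B'$.

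By (3.1) and near independence, $\Delta((A,A');Y\times Y'\mid W,z,z')=O_q(t)$. Applying the map $(v,v')\mapsto v+\lambda v'$, we obtain
$$\mathbf E\dim(Y+\lambda Y')\le H(A+\lambda A'\mid W)+O_q(t)\le H_0+O_q(t).$$
Thus $\mathbf E\operatorname{dist}(Y,\lambda Y')=O_q(t)$ for every $\lambda\ne0$. The triangle inequality gives the same bound for $\mathbf E\operatorname{dist}(Y,\lambda Y)$. Replacing $Y$ by $\sum_\lambda\lambda Y$ therefore raises its mean dimension, and hence $\Delta$, by at most $O_q(t)$. ∎

## 4. Codes just beyond the Gilbert–Varshamov curve

Fix $r$ and $g$. Let $\mathcal G_N$ be the set of $N$-tuples in $\mathbf F_q^r$ in which any $r-g$ or fewer members are independent. They need not span.

**4.1. Proposition.** *Let $0<\theta<1$ and $q\ge q_0(\theta)$. There is $s=s(\theta,q)$ such that, for large $n$, the conditions $N\le n$ and $\binom Nr\ge q^ge^{\theta n}$ imply*
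$$\#\mathcal G_N\le n^sq^{\theta ns}\,\#\mathcal G_{N-s}+q^{r^2+\theta n^2}. \tag{4.1}$$

Theorem 0.3.2 follows. Iterate (4.1) from $N=n$ until $N<r+a$, where $\#\mathcal G_N\le q^{r(r+a)}$. This gives
$$\log_q\#\mathcal G_n\le r^2+ra+2\theta n^2+O(n\log n),$$
and each code has at least $q^{r^2-2}$ parity-check matrices.

The rest of this section proves the Proposition. If it fails, every small group of columns can be varied in many ways. Short combinations of further columns then fill much of a coset of some subspace. We show that sparse combinations of the earlier columns cover nearly all of that coset, which produces a forbidden relation.

**4.2. Constants and a reduction.** The hypothesis gives $g\le n/\ln q$ and $r,\,N-r\ge\theta_1n$, for some $\theta_1=\theta_1(\theta)>0$. Choose constants in the order
$$\theta,\theta_1\ \gg\ \kappa\ \gg\ \kappa_1\ \gg\ \kappa_2\ \gg\ 1/\ln q\ \gg\ 1/s\ \gg\ \zeta,$$
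each sufficiently small in terms of its predecessors. Then let $n\to\infty$. Put
$$\rho=\Big\lfloor\frac{\theta n}{8\ln q}\Big\rfloor,\qquad m=r-g-2\rho,\qquad \zeta_1=\frac2\theta\Big(2\sqrt\zeta+\frac5s\Big).$$
In particular $2g+2\rho\le\kappa_2n$.

The *weight* of a linear functional on a tuple is the number of members on which it is nonzero. Call a tuple *sparse* if the functionals of weight at most $2\kappa n$ span a subspace of codimension less than $2\kappa n$. A tuple is determined by a basis of functionals and their values. So the number of sparse tuples is at most
$$q^{r^2}(2^nq^{2\kappa n})^r\,q^{2\kappa n^2}\le q^{r^2+\theta n^2}.$$

Discard the sparse tuples. A *class* consists of all remaining tuples with prescribed members outside some set of $s$ indices. Repeatedly delete classes having fewer than $q^{\theta ns}$ elements. This deletes at most $n^sq^{\theta ns}\#\mathcal G_{N-s}$ tuples.

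Suppose that (4.1) fails. Then a nonempty family $\mathcal F$ remains. It is the largest family of non-sparse tuples in $\mathcal G_N$ whose nonempty classes all have at least $q^{\theta ns}$ elements. Hence it is invariant under permutations of the indices.

**4.3. The subspace $Y$.** Let $(x_1,\dots,x_N)$ be uniform on $\mathcal F$. The numbers $h_i=H(x_{i+1}\mid x_1,\dots,x_i)$ are nonincreasing and at most $n$. They are at least $\theta n$ for $i\le N-s$.

Put $L=s+4\cdot2^{\lceil1/\zeta\rceil}$. By the pigeonhole principle, there is $j$ with $N-\kappa n\le j\le N-s-L$ and $h_{j-L}-h_{j+L}=o(n)$. By symmetry,
$$H(x_i\mid x_l,\ l\in D)=h_j+o(n)\qquad\text{whenever } i\notin D,\ \ |\#D-j|\le L. \tag{4.2}$$

Write $X=(x_1,\dots,x_j)$, and let $F$ be its span. For $S\subset[j]=\{1,\dots,j\}$, let $U_S$ be the span of the $x_i$ with $i\in S$. For an $s$-subset $\beta\subset[j]$, let $X^\beta$ be $X$ with the members indexed by $\beta$ omitted.

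The probability that $x_{i+1}$ raises the rank is nonincreasing in $i$, and its sum over $i\ge r$ is at most $g$. So $\mathbf P(x_{j+1}\notin F)\le g/(j-r)\le\theta/4$.

For $1\le l\le L$, put $y_l=x_{j+l}$ if $x_{j+l}\in F$, and $y_l=0$ otherwise. Take independent uniform $u_l\in\mathbf F_q$, and define
$$H_b=H(u_1y_1+\dots+u_by_b\mid X).$$
Conditioning on the coefficients and on $x_{j+2},\dots,x_{j+b}$ shows that
$$H_b\ge(1-1/q)(3\theta n/4-1)\ge\theta n/2.$$
Since $H_b\le n$, some $b\le2^{\lceil1/\zeta\rceil}$ satisfies $H_{2b}\le H_b+\zeta n$.

Let $A,B,A',B'$ be the sums $\sum u_ly_l$ over four disjoint sets of $b$ indices, and let $z=A+B$. By (4.2), their joint entropy given $X$ is $4H_b-o(n)$. For $\lambda\ne0$, the entropy of $A+\lambda A'$ given $X$ is $H_{2b}$.

The four sums are determined by the $x_{j+l}$, the $u_l$ and $L$ further bits. Hence (4.2) also gives
$$I(A,B,A',B';X\mid X^\beta)=o(n). \tag{4.3}$$

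Lemma 3.3 therefore applies with $H_0=H_b$ and $t=2\zeta n$, both for $W=X$ (in the space $F$) and for $W=X^\beta$ (in $\mathbf F_q^r$). It yields subspaces $Y=Y(X,z)\subset F$ and $Y^\beta=Y^\beta(X^\beta,z)$. By (3.1), (3.2) and (4.3),
$$\mathbf E\operatorname{dist}(Y,Y^\beta)=O_q(\zeta n).$$

Let $\Sigma^\beta$ be the set of cosets of $Y^\beta$ that contain $A$ with probability at least $q^{-\sqrt\zeta n}$, given $(X^\beta,z)$. It has at most $q^{\sqrt\zeta n}$ elements. Since $H(A\bmod Y^\beta\mid X^\beta,z)=O_q(\zeta n)$, the coset of $A$ lies in $\Sigma^\beta$ with probability $1-O_q(\sqrt\zeta)$.

Call $\beta$ *stable* for $(X,z)$ if
$$\operatorname{dist}(Y,Y^\beta)\le\sqrt\zeta n\quad\text{and}\quad\mathbf P(A\bmod Y^\beta\in\Sigma^\beta\mid X,z)\ge0.9.$$
By Markov's inequality, with probability at least $\theta/6$ the pair $(X,z)$ has the following two properties.

(Y1) $\dim Y\ge\theta n/4$, and $\Delta(A;Y)\le\sqrt\zeta n$ for the conditional law of $A$.

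(Y2) At most a fraction $\zeta^{1/4}$ of the sets $\beta$ are unstable.

**4.4. The subspaces $P_\beta$.** We use a linear version of the density-restoring partitions of [GöPiWa]. Given $X^\beta$, every value of the tuple $x_\beta=(x_i)_{i\in\beta}$ has probability at most $q^{-\theta ns}$. Partition these values as follows.

While the remaining values have mass at least $q^{-n}$, choose a subspace $P$ and a value of $x_\beta\bmod P$ to maximize
$$(\text{remaining mass with this value})\cdot q^{\theta s\operatorname{codim}P/2},$$
and remove the corresponding piece. The maximum is at least $q^{-n}$, and the piece has mass at most $q^{s\dim P-\theta ns}$. Hence $\dim P\ge\theta n/2-n/s\ge\theta n/4$.

Let $\Omega$ be any subspace. By maximality, applied to $P\cap\Omega$, each value of $x_\beta\bmod\Omega$ has conditional probability at most
$$q^{-\theta s(\dim(P+\Omega)-\dim\Omega)/2} \tag{4.4}$$
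within the piece. Let $P_\beta$ be the subspace attached to the piece containing the actual $x_\beta$. With probability $1-o(1)$, all the $P_\beta$ are defined.

For $S\subset[j]\setminus\beta$, $S'\subset[j]$ and any possible value of $z$, put
$$\Omega=(Y^\beta\cap U_S)+U_{S'\setminus\beta},$$
$$\Xi=\{v\bmod\Omega:\ v\in U_S,\ \ v\bmod Y^\beta\in\Sigma^\beta-\Sigma^\beta\}.$$
Both are determined by $X^\beta,z,S,S'$, and $\#\Xi\le q^{2\sqrt\zeta n}$. Consider the following assertion.

(Y3) For all $\beta,z,S,S'$: if $x_i\bmod\Omega\in\Xi$ for every $i\in\beta$, then $\dim(P_\beta+\Omega)-\dim\Omega<\zeta_1n$.

By (4.4), it fails for a given choice with probability at most $q^{2\sqrt\zeta ns-\theta s\zeta_1n/2}=q^{-5n}$. There are at most $n^sq^n4^n$ choices. So (Y3) holds with probability $1-o(1)$.

*From now on we fix $(X,z)$ for which all $P_\beta$ are defined and (Y1)–(Y3) hold.* The vector $A$ has its conditional law, and we write $Y_S=Y\cap U_S$.

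Let $P_0$ be the common kernel of the functionals of weight at most $\kappa n$ on $X$. Then $P_0\subset F$. Moreover $\dim P_0\ge2\kappa n$, because $X$ extends to a non-sparse tuple by at most $\kappa n$ members.

Say that $T\subset[j]$ *saturates* a subspace $P\subset F$ if $U_T+P$ contains all but at most $\kappa n$ members of $X$. In that case $U_T+P$ has codimension at most $g$ in $F$.

**4.5. Lemma.** *Let $P\subset F$ and $\dim P\ge\kappa n$. A uniformly chosen subset of $[j]$ of size $m_1=r-\lceil\kappa_1n\rceil$ saturates $P$ with probability $1-e^{-\Omega(n)}$.*

**Proof.** Add the members of $X$ to $P$ in random order, and let $I_u$ be the codimension in $F$ after $u$ steps. Put $u_0=r-2\lceil\kappa_1n\rceil$. Exchanging one member changes $I_{u_0}$ by at most one. By Azuma's inequality, $I_{u_0}$ is within $\kappa_2n$ of its mean with probability $1-e^{-\Omega(n)}$.

Suppose that this mean exceeds $2\kappa_2n$. Then $I_{u_0}>g$ with probability $1-o(1)$. A subspace of such codimension contains fewer than $r$ members, so the next step is a drop with probability at least $1-5\kappa_1/\theta_1$. The probability of a drop is nonincreasing in $u$. Hence
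$$I_0\ge u_0(1-5\kappa_1/\theta_1)>r-\kappa n,$$
contrary to $\dim P\ge\kappa n$.

Thus $I_{u_0}\le3\kappa_2n$, except with exponentially small probability. Until saturation, each of the next $\lceil\kappa_1n\rceil$ steps is a drop with conditional probability at least $\kappa$. Since $3\kappa_2<\kappa\kappa_1/2$, Chernoff's inequality finishes the proof. ∎

**4.6. Admissible supports.** Choose $S_0\subset[j]$ uniformly among the sets of size $m-g$ with the following two properties:

- $S_0$ saturates $P_0$, $Y$ and every $P_\beta\cap F$;
- at least half of the $m_1$-subsets of $S_0$ saturate $Y$.

By Lemma 4.5, all but a fraction $o(1)$ of the sets of this size qualify. Add $g$ indices to $S_0$ to obtain a set $S$ of size $m$ with $U_S+P_0=F$. We call the resulting sets *admissible*. They have three properties.

(S1) *Every nonzero functional on $F$ that vanishes on $U_S$ has weight greater than $\kappa n$. Consequently $U_S+Y=U_S+(P_\beta\cap F)=F$.*

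Indeed, a functional of smaller weight vanishes on $P_0$. The second assertion then follows from saturation.

(S2) *If $D\subset S$ and $\#D\ge\kappa n$, then $\dim Y_S-\dim Y_{S\setminus D}\ge2\kappa_2n$.*

Almost every $m_1$-subset $T$ of $S_0$ omits at least $\kappa\kappa_1n/5$ elements of $D$. So some such $T$ saturates $Y$. Removing $D\setminus T$ from $S$ lowers $\dim U_S$ by $\#(D\setminus T)$, and lowers $\dim(U_S+Y)$ by at most $g$. This gives (S2).

(S3) *Two independent choices $S,S'$ satisfy $\#(S'\setminus S)<\kappa n$ with probability at most $q^{-g}e^{-\theta n/2}$.*

Given $S$, at most $\big(\sum_{i\le2\kappa n}\binom ni\big)^2\le e^{\theta n/8}$ sets $S_0'$ are this close to it. On the other hand, $\binom j{m-g}\ge\binom Nre^{-\theta n/4}\ge q^ge^{3\theta n/4}$.

**4.7. Lemma.** *If $S,S'$ are admissible and $\#(S'\setminus S)\ge\kappa n$, then $Y_S+Y_{S'}$ has codimension at most $2\zeta_1n$ in $Y$.*

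**Proof.** For $v\in U_{S'}$ write $v=\sum_{i\in S'}c_i(v)x_i$, and extend the functionals $c_i$ linearly to $F$. The subspace $V=Y_S\cap Y_{S'}$ has codimension at most $r-m\le\kappa_2n$ in $Y_{S'}$. By (S2), there is $J\subset S'\setminus S$ with $\#J\ge\kappa_2n$ such that $c_J=(c_i)_{i\in J}$ maps $V$ onto $\mathbf F_q^J$.

By (Y1), $H(A\mid A\bmod V)\ge\dim V-\sqrt\zeta n$. Hence
$$H(c_J(A)\mid A\bmod V)\ge\#J-\sqrt\zeta n.$$
By Han's and Markov's inequalities, at least half of the $s$-subsets $\beta\subset J$ satisfy
$$H(c_\beta(A)\mid A\bmod V)\ge s-2s\sqrt\zeta/\kappa_2. \tag{4.5}$$
The $s$-subsets of $J$ form at least a fraction $(\kappa_2/2)^s$ of all $s$-subsets of $[j]$. So by (Y2), some stable $\beta\subset J$ satisfies (4.5).

Call a value of $A$ *good* if its coset modulo $Y^\beta$ lies in $\Sigma^\beta$. We claim that, in some coset of $V$, the good values have $c_\beta$-image larger than half of $\mathbf F_q^\beta$. Otherwise, since $A$ is good with probability at least $0.9$, the law of $c_\beta(A)$ given $A\bmod V$ would be at mean total variation distance at least $0.4$ from uniform. This contradicts (4.5), by Pinsker's inequality.

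The differences of a subset of density greater than $1/2$ fill the whole group. So for each $i\in\beta$ there is a difference $v\in V$ of two good values such that $c_\beta(v)$ is the $i$-th unit vector. Then $v\in U_S$ and $x_i\equiv v\pmod{U_{S'\setminus\beta}}$. Therefore $x_i\bmod\Omega\in\Xi$.

Now (Y3) and (S1) give
$$\dim\Omega>\dim(P_\beta+U_{S'\setminus\beta})-\zeta_1n\ge\dim F-s-\zeta_1n.$$
Since $\operatorname{dist}(Y,Y^\beta)\le\sqrt\zeta n$, the subspace $Y_S+U_{S'}$ has codimension at most $s+\zeta_1n+\sqrt\zeta n\le2\zeta_1n$ in $F$. Its intersection with $Y$ is $Y_S+Y_{S'}$. ∎

**4.8. End of the proof of Proposition 4.1.** By (Y1), some coset $v_0+Y\subset F$ contains at least $q^{\dim Y-\sqrt\zeta n}$ values of $A$.

Choose an admissible $S$ as in 4.6. Enlarge it to $S^+$ by adding $\rho$ independent uniform elements of $[j]$. By (S1), $U_{S^+}$ meets $v_0+Y$ in a coset of $Y_{S^+}$. On $v_0+Y$, consider the function
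$$f(v)=\mathbf E\big[\,q^{\dim Y-\dim Y_{S^+}}\,\mathbf 1(v\in U_{S^+})\big].$$
Its mean is $1$. Its mean square is at most the expected number of functionals on $Y$ that vanish on $Y_{S^+}+Y_{S'^+}$, for two independent choices.

Since $Y/Y_S\cong F/U_S$, a nonzero functional on $Y/Y_S$ corresponds to a functional on $F$ of weight greater than $\kappa n$, by (S1). It vanishes on $Y_{S^+}$ only if the latter vanishes on all the added members. This has probability at most $e^{-\kappa\rho}$. Using Lemma 4.7 for distant pairs and (S3) for close ones, we get
$$\operatorname{Var}f\le q^{2\zeta_1n}e^{-\kappa\rho}+q^{r-m}q^{-g}e^{-\theta n/2}\le e^{-\kappa\rho/2}.$$
So $f$ vanishes on a set of density at most $e^{-\kappa\rho/2}$.

The nonzero values of $A$ have density at least $q^{-\sqrt\zeta n}-q^{-\theta n/4}$ in the coset, which is larger. Hence some nonzero value of $A$ lies in some $U_{S^+}$. This is a nontrivial relation among at most $b+m+\rho\le r-g$ members of a tuple in $\mathcal F$, a contradiction. ∎

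## 5. The asymptotic bound as a frozen phase

**5.1. The entropy curve.** Work under the assumptions of Theorem 0.4.1. We write $o(1)$ for terms that vanish as $n\to\infty$, and $o_q(1)$ for terms that vanish when $n\to\infty$ and then $q\to\infty$.

Abbreviate $\varepsilon^*=\varepsilon_n^*$. By the Plotkin bound, $\varepsilon^*\ge\delta/q$ for large $n$. For each attained rate $1-\delta-\varepsilon$, let $q^{n^2\mathcal S(\varepsilon)}$ be the number of codes in $\mathcal L_n$ with that rate. They have genus at most $\varepsilon n+1$, so Theorem 0.3.1 gives
$$0\le\mathcal S(\varepsilon)\le c_1\varepsilon\Lambda_q(\varepsilon) \tag{5.1}$$
with an absolute constant $c_1$.

A random code of dimension $\lfloor R_{GV}n\rfloor-2$ lies in $\mathcal L_n$ with probability at least $1/2$. The corresponding value $\varepsilon_0$ therefore satisfies
$$\varepsilon_0=\frac{\mathsf h(\delta)+o_q(1)}{\ln q},\qquad \mathcal S(\varepsilon_0)=R_{GV}(1-R_{GV})+o(1).$$
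The chord from $(\varepsilon^*,0)$ to $(\varepsilon_0,\mathcal S(\varepsilon_0))$ is thus
$$\ell(\varepsilon)=(1+o_q(1))\,\mu_c\,(\varepsilon-\varepsilon^*).$$

**5.2. Lemma.** *There are $c_\delta$ and $\tau=\tau(q,\delta,\eta)>0$ such that $\mathcal S(\varepsilon)\le\ell(\varepsilon)-\tau$ for*
$$(1+c_\delta/\ln q)\,\varepsilon^*\le\varepsilon\le(1-\eta)\,\mathsf h(\delta)/\ln q. \tag{5.2}$$

**Proof.** Put $x=\varepsilon\ln q/\mathsf h(\delta)$. There are three ranges.

If $\varepsilon\le2\varepsilon^*$, then (5.1) gives $\mathcal S(\varepsilon)=O(\varepsilon^*)$, while $\ell(\varepsilon)\ge\frac12\delta(1-\delta)c_\delta\varepsilon^*$. So $\mathcal S\le\ell/2$ if $c_\delta$ is large.

If $\varepsilon\ge2\varepsilon^*$ and $x\le x_1$, then
$$\ell(\varepsilon)\ge\mu_c\varepsilon/4,\qquad \mathcal S(\varepsilon)\le c_1\varepsilon\Big(1+\frac{\ln q}{\ln(1/x_1)}\Big).$$
Again $\mathcal S\le\ell/2$, if $x_1=x_1(\delta)$ is small. In both ranges $\ell$ is bounded away from zero independently of $n$.

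For $x_1\le x\le1-\eta$, define $a(x)$ by $E(a(x),\delta)=x\,\mathsf h(\delta)$. The function $E(\cdot,\delta)$ is strictly concave, with $E(0,\delta)=0$ and $E(1-\delta,\delta)=\mathsf h(\delta)$. So $x(1-\delta)-a(x)$ has a positive minimum on this interval.

We have $\ln\binom{r+a}r=nE(a/n,r/n)+o(n)$. Hence Theorem 0.3.2 applies with $a/n$ slightly above $a(x)$ and $\theta$ small. It gives, uniformly in $x$,
$$\mathcal S(\varepsilon)\le\delta\,a(x)+o_q(1).$$
Since $\ell(\varepsilon)=\delta(1-\delta)x+o_q(1)$, the lemma follows. ∎

**5.3. Proof of Theorem 0.4.1.** The level $\varepsilon$ has probability proportional to $q^{n^2\Phi(\varepsilon)}$, where $\Phi(\varepsilon)=\mathcal S(\varepsilon)-\mu\varepsilon$.

On $[\varepsilon^*,\varepsilon_0]$, the affine function $\ell(\varepsilon)-\mu\varepsilon$ is at most $\max(\Phi(\varepsilon^*),\Phi(\varepsilon_0))$. By Lemma 5.2, the interval (5.2) has probability at most $nq^{-\tau n^2}$, for every $\mu$.

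For $\varepsilon>\varepsilon_0$, counting all subspaces gives $\mathcal S(\varepsilon)\le\mathcal S(\varepsilon_0)+(\varepsilon-\varepsilon_0)+o(1)$. So for $\mu\ge2$, the rates below $R_{GV}-\eta/\ln q$ also have probability $e^{-\Omega(n^2)}$.

Two sets of levels remain. The set $\mathcal I$ to the left of (5.2) satisfies the conclusion of (ii). The set $\mathcal J$ to its right, which contains $\varepsilon_0$, satisfies the conclusion of (i).

The derivative in $\mu$ of $\ln\big(\mathbf P_\mu(\mathcal I)/\mathbf P_\mu(\mathcal J)\big)$ is $n^2\ln q$ times the difference of the conditional mean rates, so it is $\Omega(n^2)$. Thus the logarithm vanishes at a unique point $\mu_n$, and has absolute value $\Omega(n)$ when $|\mu-\mu_n|\ge1/n$. This proves (i) and (ii).

At $\mu=\mu_n$, let $\varepsilon_1$ and $\varepsilon_2$ maximize $\Phi$ on $\mathcal I$ and $\mathcal J$. The two maxima differ by $o(1)$. Hence $\Phi(\varepsilon_1)\ge\Phi(\varepsilon_0)-o(1)$ and $\Phi(\varepsilon_2)\ge\Phi(\varepsilon^*)-o(1)$, which give
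$$\frac{\mathcal S(\varepsilon_0)-\mathcal S(\varepsilon_1)-o(1)}{\varepsilon_0-\varepsilon_1}\le\mu_n\le\frac{\mathcal S(\varepsilon_2)+o(1)}{\varepsilon_2-\varepsilon^*}.$$
Here $\mathcal S(\varepsilon_1)=O(q^{-1/4})$ by (5.1), and $\mathcal S(\varepsilon_2)\le\delta(1-\delta)+o_q(1)$. Therefore
$$1-o_q(1)\le\mu_n/\mu_c\le(1-\eta)^{-1}+o_q(1).$$
It remains to replace $\eta$ by $\eta/3$. ∎

**5.4. Problems.** These results concern linear codes, and the transition is proved only over large fields. They do not determine $\alpha_q^{lin}$, and they leave open the questions of [ManMar1] on its computability and differentiability.

*(i) Is $\log_qM_q(n,k,g)=(1+o_q(1))\,kg$ at a fixed rate when $g/n=q^{-\gamma}$, $0<\gamma<1/2$, and $q$ is a square?*

*(ii) For fixed $q$, are the two limiting rates at the transition exactly $R_{GV}$ and $\alpha_q^{lin}(\delta)$?*
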